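\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DontPrintSemicolon

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
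\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\Qn}{\|\mQ\|_\infty}

\title{Exponential Convergence of Scheduled Sinkhorn\\ from a Single Diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2022, Chen, Chen, Liu, Peng and Ramaswami \cite{CCLPR22} showed that the
\textsc{Sinkhorn} algorithm, with its regularization parameter repeatedly
doubled, solves \emph{optimal transport} with integral marginals to error
$\eps$ in a number of iterations proportional to $\log(1/\eps)$. We give a
shorter and more elementary proof of their bound, for the same iteration and
the same parameters. The iterate can be viewed as an $N\times N$ matrix, where
$N$ is the total demand. By pigeonhole and Hall's theorem, at the end of each
phase this matrix has a diagonal with all entries at least $N^{-2}$. That
diagonal bounds the length of the next phase, and after the last phase it is
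itself a near-optimal plan. The proof uses no dual program and no entropy
estimate. Its output is integral, which also shortens the reduction from
general instances.
\end{abstract}

\section{Introduction}

An instance of \emph{optimal transport} (OT) consists of a cost matrix
$\mQ\in\R^{n\times m}$, demands $\vr\in\R_+^n$ and supplies $\vc\in\R_+^m$
with $\|\vr\|_1=\|\vc\|_1$. Its value is
\begin{equation}\label{eq:OT}
OPT=\min_{\mY\in\mU(\vr,\vc)}\langle\mQ,\mY\rangle,\qquad
\mU(\vr,\vc)=\{\mY\in\R_+^{n\times m}:\ \mY\one=\vr,\ \mY^\top\one=\vc\}.
\end{equation}
We call the members of $\mU(\vr,\vc)$ \emph{plans}, and we seek a plan of cost
at most $OPT+\eps$.

In 1967, Sinkhorn and Knopp \cite{SK67} determined when alternately
normalizing the rows and columns of a nonnegative square matrix leads to a
doubly stochastic limit. In 2013, Cuturi \cite{Cut13} popularized this
iteration as an OT solver, applied to the matrix with entries
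$\exp(-\eta\mQ_{ij})$. A large $\eta$ gives accuracy but slows the iteration,
and the bound of \cite{ANR17} for fixed $\eta$ is polynomial in $1/\eps$.

The usual remedy is to raise $\eta$ gradually \cite{Sch19}. The algorithm
\textsc{ExpSinkhorn} of \cite{CCLPR22} doubles $\eta$ whenever both marginals
are within $1/2$ of their integral targets in $\ell_1$, and its iteration count
is logarithmic in $1/\eps$. Our purpose is to simplify the proof of this fact.

\subsection{Our Results}

We prove the main theorem of \cite{CCLPR22}, with the added conclusion that the
plan is integral.

\begin{theorem}[Convergence of \textsc{ExpSinkhorn}]\label{thm:main}
Let $\vr,\vc$ be integral, let $\mu=\max\{\|\vr\|_\infty,\|\vc\|_\infty\}$, and
let $\eps>0$. Algorithm~\ref{alg} performs
\[
O\bigl(\|\vr\|_1^2\,\log(n\mu)\,\log(2+\Qn\|\vr\|_1/\eps)\bigr)
\]
row and column scalings and returns an integral plan of cost at most
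$OPT+\eps$.
\end{theorem}

The summand $2$ only keeps the bound meaningful for large $\eps$. As in
\cite{CCLPR22}, the plan is extracted from the last iterate by one maximum
flow computation.

The proof is in Section~\ref{sec:main}. We keep the outline of
\cite{CCLPR22}, in which a bounded potential grows with every scaling. The
work lies in showing that the potential is close to its upper bound when a
phase begins. The original proof, the only earlier one we know, does this by
placing half of a plan underneath the iterate and then bounding the duality
gap through the entropy of the iterate. We replace both steps by asking only
\emph{which entries are large}. The resulting bound holds entry by entry, so
the effect of doubling $\eta$, which squares the entries, is immediate.
Table~\ref{tab} compares the two arguments.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{2.5cm}|p{6.3cm}|p{5.7cm}|}
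\hline
Step & \cite{CCLPR22} & This paper\\ \hline
Potential & Dual objective, bounded by LP duality &
Product of $N$ entries, each at most $1$\\ \hline
End of a phase & Half of a plan below the iterate, by an extremal argument and
weighted Hall on a rescaled residual & A diagonal of large entries, by
pigeonhole and ordinary Hall\\ \hline
Remaining gap & Entropy of the iterate, by Jensen & No further argument\\ \hline
Output & Twice the half-plan, fractional & The diagonal, integral\\ \hline
\end{tabular}
\caption{Two proofs of Theorem~\ref{thm:main}.}\label{tab}
\end{table}

The second theorem of \cite{CCLPR22} reduces OT to $O(\log\Qn\log\mu)$
instances of dimension $n^2$ and total demand $O(n^{10})$, by way of minimum
cost circulation. Section~\ref{sec:scaling}, which is not needed for
Theorem~\ref{thm:main}, gives a direct reduction.

\begin{theorem}[General marginals]\label{thm:general}
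If $\mQ,\vr,\vc$ are integral, an optimal plan can be found with at most
$1+\log_2\mu$ calls to Algorithm~\ref{alg}. For real data, a plan of cost at
most $OPT+\eps$ can be found with $O(\log(2+nm\mu\Qn/\eps))$ calls. Each call is
on an integral instance with at most $n$ rows, at most $m$ columns, and total
demand at most $nm(nm+1)$.
\end{theorem}

\subsection{Related Work}

\paragraph{Matrix Scaling}
Our tools are classical, and the contribution is to use them across the phases
of the schedule. Bounding the product of the scaling factors by means of a
positive diagonal goes back to \cite{SK67}. Linial, Samorodnitsky and Wigderson
\cite{LSW00} use the permanent as a potential, and show that a nearly doubly
stochastic matrix has a positive diagonal; see \cite[Lemma 1.1]{CK18} for an
$\ell_1$ version. Lemma~\ref{lem:diag} is the same kind of argument with a
threshold in place of zero, a device that is folklore for exactly doubly
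stochastic matrices. For those, Marcus and Minc \cite{MM62} found a diagonal of
product at least $N^{-N}$. Lemma~\ref{lem:gain} is the standard Pinsker-type
progress estimate \cite{ANR17,CK18,CCLPR22}, which we prove by the usual
comparison with Hellinger distance.

\paragraph{Regularization Scheduling}
Sharify, Gaubert and Grigori \cite{SGG11} follow diagonal products under a
logarithmic schedule for the assignment problem, and also delete the small
entries of a scaled matrix as a preprocessing step. Using only large entries
is a multiplicative form of the $\eps$-complementary slackness in the auction
algorithm \cite{Ber88}, whose analogy with \textsc{Sinkhorn} is developed in
\cite{KY94,Sch19}. More recently, Lipinski and Buze \cite{LB26} obtained
polynomial convergence rates for polynomial schedules and arbitrary marginals.

\subsection{Notation}

Vectors and matrices are bold, $\one$ is the all-ones vector,
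$\langle\mQ,\mY\rangle=\sum_{ij}\mQ_{ij}\mY_{ij}$, and
$\Qn=\max_{ij}|\mQ_{ij}|$. Logarithms are natural unless a base is shown, and
arithmetic is exact. We write
\[
N=\|\vr\|_1=\|\vc\|_1,\qquad M=n\mu,\qquad\text{so that } N\le M
\text{ and }\mu\le M .
\]
A \emph{diagonal} of an $N\times N$ matrix is a set of positions
$\{(p,\sigma(p)):p\in[N]\}$ with $\sigma$ a permutation.

Apart from computing an integral maximum flow, the proof of
Theorem~\ref{thm:main} relies on one outside result, Hall's theorem
\cite{Hal35}: \emph{if a bipartite graph with $N$ vertices on each side has no
perfect matching, then some set $S$ of left vertices has fewer than $|S|$
neighbors.}

\section{Regularization Scheduling via a Single Diagonal}\label{sec:main}

Rows and columns with zero marginal are deleted beforehand, so all $r_i,c_j$
are integers in $[1,\mu]$. We assume $N\ge2$ and $\mQ\ne0$, since otherwise
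every plan is optimal.

\begin{algorithm}[ht]
\caption{\textsc{ExpSinkhorn}$(\mQ,\vr,\vc,\eps)$, after \cite{CCLPR22}.}
\label{alg}
$\eta\gets 10\log(M)/\Qn$, and
$\mX_{ij}\gets\exp(-\eta(2\Qn+\mQ_{ij}))$ for all $i,j$\;
\While{true}{
  \uIf{$\|\mu\mX\one-\vr\|_1>1/2$}{
    scale the rows of $\mX$ so that $\mu\mX\one=\vr$\;}
  \uElseIf{$\|\mu\mX^\top\one-\vc\|_1>1/2$}{
    scale the columns of $\mX$ so that $\mu\mX^\top\one=\vc$\;}
  \uElseIf{$\eta\le 2N\log(M)/\eps$}{
    $\eta\gets2\eta$, and $\mX_{ij}\gets\mX_{ij}^2$ for all $i,j$\;}
  \Else{
    \Return an integral plan supported on
    $E=\{(i,j):\mu\mX_{ij}\ge r_ic_j/N^2\}$\;}
}
\end{algorithm}

The doublings cut the run into \emph{phases}. These are the iterates of
\cite{CCLPR22}, where $\mX_{ij}$ is stored as
$\exp(\eta(\alpha_i+\beta_j-\mQ_{ij}))$, so that doubling $\eta$ squares it.
We have fixed two details that the pseudocode there leaves open. The first
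phase is run even when $\eps$ is large, so that $\mX$ is always defined. The
final repair is the one in our last line; Remark~\ref{rem:repair} covers the
repair used in the original proof as well.

For the analysis only, split row $i$ into $r_i$ copies and column $j$ into
$c_j$ copies, and share the mass $\mu\mX_{ij}$ equally. This gives a positive
$N\times N$ matrix $\mA$ with
\begin{equation}\label{eq:split}
\mA_{pq}=\frac{\mu\mX_{ij}}{r_ic_j}
\qquad\text{for $p$ a copy of $i$ and $q$ a copy of $j$.}
\end{equation}
Let $\va,\vb$ be its vectors of row and column sums. Then
$a_p=\mu(\mX\one)_i/r_i$. Hence $\|\va-\one\|_1=\|\mu\mX\one-\vr\|_1$, and a row
scaling divides row $p$ of $\mA$ by $a_p$. The same holds for columns. So a
phase is plain \textsc{Sinkhorn} on $\mA$, run until $\|\va-\one\|_1$ and
$\|\vb-\one\|_1$ are both at most $1/2$. At the start of the algorithm
$M^{-30}\le\mX_{ij}\le M^{-10}$, and therefore
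\begin{equation}\label{eq:init}
M^{-31}\le\mA_{pq}\le M^{-9}.
\end{equation}

\begin{lemma}[Invariant]\label{lem:inv}
The entries of $\mA$ are always at most $1$, and their sum is at most $N$.
\end{lemma}
\begin{proof}
It suffices that $\va\le\one$ or $\vb\le\one$ at all times. This holds at the
start by \eqref{eq:init}, and after every scaling. Either inequality forces
$\mX_{ij}\le\max\{r_i,c_j\}/\mu\le1$, so squaring increases no entry and
preserves the inequality.
\end{proof}

The next lemma is the key step.

\begin{lemma}[Large diagonal]\label{lem:diag}
When a phase ends, $\mA$ has a diagonal whose entries are all at least
$N^{-2}$.
\end{lemma}
\begin{proof}
Suppose not. Hall's theorem, applied to the graph of entries at least
$N^{-2}$, gives sets $S$ of rows and $T$ of columns with $|S|+|T|=N+1$ and
$\mA_{pq}<N^{-2}$ on $S\times T$. Since $N\ge2$, this block has at most
$\lfloor(N+1)^2/4\rfloor\le N^2/2$ entries, so its sum is less than $1/2$.

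Let $u_p=1$ on $S$ and $v_q=1$ on $T$, and let both be $-1$ elsewhere. Then
$u_p+v_q$ equals $2$ on $S\times T$ and is at most $0$ off it. As
$\|\va-\one\|_1+\|\vb-\one\|_1\le1$,
\begin{equation}\label{eq:block}
2\sum_{S\times T}\mA_{pq}\ \ge\ \sum_p u_pa_p+\sum_q v_qb_q
\ \ge\ \sum_p u_p+\sum_q v_q-1\ =\ 2(|S|+|T|-N)-1 .
\end{equation}
The right side is $1$, a contradiction.
\end{proof}

Every diagonal meets each row and each column once, so a scaling changes all
diagonal products by the same factor.

\begin{lemma}[Product increase]\label{lem:gain}
Each scaling multiplies the product along every diagonal of $\mA$ by at least
$e^{1/(16N)}$.
\end{lemma}
\begin{proof}
By symmetry take a row scaling, for which the factor is $1/\prod_pa_p$. We have
$\|\va-\one\|_1>1/2$, and $\sum_pa_p\le N$ by Lemma~\ref{lem:inv}. Use in turn
$-\log a\ge2(1-\sqrt a)=(1-a)+(1-\sqrt a)^2$, Cauchy--Schwarz, and
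$(1+\sqrt a)^2\le2+2a$:
\[
-\sum_p\log a_p\ \ge\ \sum_p(1-\sqrt{a_p})^2
\ \ge\ \frac{\|\va-\one\|_1^2}{\sum_p(1+\sqrt{a_p})^2}
\ \ge\ \frac{1/4}{4N}.\qedhere
\]
\end{proof}

We now use the large diagonal twice, once to count iterations and once as the
answer.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Iteration count.} Every phase starts with a diagonal whose entries are
at least $M^{-31}$. For the first phase this is \eqref{eq:init}. For a later
phase, take the diagonal that Lemma~\ref{lem:diag} gives for the previous one.
Squaring $\mX$ turns $\mA_{pq}$ into $\mA_{pq}^2r_ic_j/\mu$, which on this
diagonal is at least $N^{-4}/\mu\ge M^{-5}$.

After $t$ scalings of the phase, the product along the diagonal is at least
$M^{-31N}e^{t/(16N)}$ by Lemma~\ref{lem:gain} and at most $1$ by
Lemma~\ref{lem:inv}. Hence $t\le496N^2\log M$. Comparing the initial $\eta$
with the stopping threshold shows that there are $O(\log(2+N\Qn/\eps))$ phases.

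\emph{Feasibility.} Take the large diagonal of the last phase, and for each
$(i,j)$ count its positions that join a copy of $i$ to a copy of $j$. The counts
form an integral plan supported on $E$. So such a plan exists, and an integral
maximum flow from $\vr$ to $\vc$ along the edges $E$ finds one, say $\mY$.

\emph{Cost.} Put $\mL_{ij}=\log\bigl(r_ic_j/(\mu\mX_{ij})\bigr)$, which is
$-\log\mA_{pq}$. Then $\mL\ge0$ by Lemma~\ref{lem:inv}, and
$\mL_{ij}\le2\log N$ on $E$. Moreover $\mL_{ij}=\eta\mQ_{ij}+f_i+g_j$ for some
numbers $f_i,g_j$, because this form holds initially and survives scaling and
doubling. The terms $f_i+g_j$ contribute equally to all plans. So for an
optimal plan $\mY^*$,
\begin{equation}\label{eq:cost}
\eta\bigl(\langle\mQ,\mY\rangle-OPT\bigr)
=\langle\mL,\mY\rangle-\langle\mL,\mY^*\rangle
\le\langle\mL,\mY\rangle\le2N\log N .
\end{equation}
At termination $\eta>2N\log(M)/\eps$, so the error is less than $\eps$.
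\end{proof}

The proof is complete, and neither of the following remarks is used elsewhere.

\begin{remark}[The original repair]\label{rem:repair}
In \cite{CCLPR22} the output is any plan $\mY\le2\mu\mX$. By max-flow min-cut,
one exists provided that
$2\mu\sum_{I\times J}\mX_{ij}\ge k:=\sum_Ir_i+\sum_Jc_j-N$ for all
$I\subseteq[n]$ and $J\subseteq[m]$. This is trivial for $k\le0$. For $k\ge1$,
inequality \eqref{eq:block} holds for arbitrary $S,T$, and on the copies of
$I,J$ it gives the lower bound $2k-1\ge k$. For such a plan, concavity of the
logarithm gives
$\langle\mL,\mY\rangle\le N\log\bigl(\sum_{ij}2r_ic_j/N\bigr)=N\log(2N)\le
2N\log N$. So \eqref{eq:cost} holds for this possibly fractional output too.
\end{remark}

\begin{remark}[Counting iterations without Hall's theorem]
Let $\mB$ be the value of $\mA$ when a phase starts. By \eqref{eq:init}, or by
\eqref{eq:block}, pigeonhole and squaring, every block of $\mB$ with
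$|S|+|T|=N+1$ has an entry at least $M^{-31}$. After $t$ scalings,
$\mA_{pq}=x_p\mB_{pq}y_q\le1$ with $x_p,y_q>0$. Order the rows and columns so
that $x$ and $y$ are nonincreasing. The block $[s]\times[N+1-s]$ shows that
$x_sy_{N+1-s}\le M^{31}$. Multiplying over $s\in[N]$ and using
Lemma~\ref{lem:gain} gives $e^{t/(16N)}\le M^{31N}$ again. Thus matching theory
is needed only to produce the output.
\end{remark}

\section{Reducing to Small Total Demand via Scaling}\label{sec:scaling}

We prove Theorem~\ref{thm:general} by revealing the marginals one bit at a
time, following Edmonds and Karp \cite{EK72}. We need a standard proximity
fact.

\begin{lemma}[Proximity]\label{lem:prox}
Let $\mY$ be optimal for $(\vr,\vc)$. Let $\vr'\ge\vr$ and $\vc'\ge\vc$ satisfy
$\|\vr'-\vr\|_1=\|\vc'-\vc\|_1=\Delta$. Then some optimal plan $\mY'$ for
$(\vr',\vc')$ has $\|\mY'-\mY\|_\infty\le\Delta$.
\end{lemma}
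\begin{proof}
Choose an optimal $\mY'$ nearest to $\mY$ in $\ell_1$. View $\mY'-\mY$ as a
flow, with positive entries directed from rows to columns and negative entries
the other way. Suppose it contains a directed cycle, and let $\mC$ carry the
signs of $\mY'-\mY$ on the cycle and be zero elsewhere. For small $t>0$, both
$\mY+t\mC$ and $\mY'-t\mC$ are plans for their respective marginals. Optimality
of $\mY$ gives $\langle\mQ,\mC\rangle\ge0$, so $\mY'-t\mC$ is optimal and nearer
to $\mY$, a contradiction. The flow is therefore acyclic. It decomposes into
paths of total value $\Delta$, so no edge carries more than $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
First let $\mQ$ be integral. An instance with integral marginals has an
integral optimal plan, by the integrality of minimum cost flows. On such an
instance, Algorithm~\ref{alg} with error $1/2$ therefore returns an exact
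integral optimum.

Fill in any plan $\mF\in\mU(\vr,\vc)$ greedily, so that $\mF$ is integral if
$\vr,\vc$ are. Put $d=nm$. For $k\in\mathbb Z$, let
$\mF_k=\lfloor2^{-k}\mF\rfloor$ entrywise, and let $I_k$ be the instance with
cost $\mQ$ and the marginals of $\mF_k$. For $K=1+\lfloor\log_2\mu\rfloor$, the
zero matrix solves $I_K$.

Suppose $\mY$ is an integral optimum of $I_{k+1}$. The entries of
$\mF_k-2\mF_{k+1}$ are $0$ or $1$. So Lemma~\ref{lem:prox}, applied to $2\mY$,
shows that some optimum of $I_k$ dominates the matrix $\mB$ with
$\mB_{ij}=\max\{2\mY_{ij}-d,0\}$. The marginals of $\mF_k-\mB$ are nonnegative
integers, with total demand at most $d+d^2$. One call gives an integral optimum
$\mZ$ for these marginals, and then $\mB+\mZ$ is an integral optimum of $I_k$.
If $\vr,\vc$ are integral, $K$ calls bring us to $I_0$, which is the input.

For real data, round the costs toward zero to multiples of
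$\gamma=\eps/(4N)$. This moves the cost of each plan by at most $\eps/4$, so
error $\eps/2$ for the rounded costs is enough. Run the recursion with the
rounded costs divided by $\gamma$, down to the largest $k\le K$ with
$2^k(d+d^2)\Qn\le\eps/2$. This takes $O(\log(2+d\mu\Qn/\eps))$ calls and yields
an optimum $\mY$ of $I_k$. Return the plan $2^k\mY+(\mF-2^k\mF_k)$. Its second
summand is nonnegative and has total mass at most $2^kd$. By
Lemma~\ref{lem:prox}, some plan that is optimal for $(\vr,\vc)$ and the rounded
costs differs from $2^k\mY$ by at most $2^kd$ in each entry. Its $\ell_1$
distance from the output is at most $2^k(d+d^2)$, so their rounded costs differ
by at most $\eps/2$.
\end{proof}

\end{document}
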